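\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\calF}{\mathcal F}
\newcommand{\calW}{\mathcal W}
\newcommand{\calD}{\mathcal D}
\newcommand{\calB}{\mathcal B}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sm}{\mathrm{softmax}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Error Bounds in Classification with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

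\begin{document}
\maketitle

\begin{abstract}
Training labels are often wrong, and training samples are often dependent. For this setting, Liu, Li, Yang and Wang stated an excess risk bound for norm-constrained ReLU classifiers. Their bound is false as printed, even for independent data. We give a short, self-contained proof of a corrected bound, under weaker conditions on width and depth, and show by examples that each change to the bound is needed. The main simplification is in the approximation error. We write the local Taylor approximant as one fixed polynomial of functions that ReLU networks compute exactly, so that no approximate multiplication has to be made at the grid points. For the statistical error, we replace the observations by independent copies one at a time, without independent blocks or coupling. The same construction covers low-dimensional data without charts.
\end{abstract}

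\section{Introduction}

Deep networks are now the usual tool for classification, and they are trained on datasets too large to be checked by hand. Some labels are mistaken, and others are perturbed on purpose for privacy. Data collected over time are also rarely independent. It is natural to ask how large the risk of a trained network can be under these conditions.

Liu et al.~\cite{LLWY} studied this question for a $K$-class problem with $\tau$-smooth logits on $[0,1]^d$, a Lipschitz loss and $n$ observations from a $\beta$-mixing sequence. Their main result, \cite[Theorem 4.1]{LLWY}, bounds the excess risk of an empirical risk minimizer over ReLU networks of norm at most $\calB$. The bound consists of a statistical error and an approximation error of order $\calB^{-\tau/(d+1)}$. The proof imports an independent block lemma, a contraction lemma, a Rademacher bound for deep networks and a network for products of many factors.

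Our aim is a simpler proof that imports none of these. The statement has to be repaired first. Its leading term is proportional to $1/\sqrt{na_n}$, where $a_n$ is a freely chosen block length, and this is false: the correct order is $\sqrt{a_n/n}$. The contributions are the following.\\
(1) \textbf{The excess risk bound.} Theorem~\ref{thm:main} is the corrected statement. It covers all the losses, processes, smoothness indices and architectures of the original. Remark~\ref{rem:compare} lists the changes to the bound, and Appendix~\ref{app:examples} shows that they cannot be avoided.\\
(2) \textbf{The statistical error.} Dependence is removed by a telescoping sum that uses only the definition of the mixing coefficient. Each ReLU layer is removed by an elementary two-term inequality, in place of the general contraction principle.\\
(3) \textbf{The approximation error.} The proofs in \cite{JWY,LLWY} attach approximate product networks to every grid point, and these must vanish exactly outside a neighbourhood of that point. We exchange two sums and approximate a single fixed polynomial. This also reduces the required width from $\calB^{d/(d+1)}\log\calB$ to $\calB^{d/(d+1)}$, and the required depth from $\log\calB$ to a constant.\\
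(4) \textbf{The curse of dimensionality.} The low-dimensional result \cite[Theorem 6.1]{LLWY} follows by discarding unused grid points.

Apart from elementary probability, the proof uses only Taylor's theorem and Khintchine's inequality.

Section~\ref{sec:related} describes earlier work and what we take from it. Section~\ref{sec:setup} fixes the notation. The theorem is stated in Section~\ref{sec:excess} and proved in Section~\ref{sec:proof}, with two short lemmas proved in Appendix~\ref{app:lemmas}. Section~\ref{sec:curse} treats low-dimensional data, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

\subsection{Noisy label}

One way to handle label noise is to change the loss. Patrini et al.~\cite{Patrini} corrected it with the noise transition matrix. Ghosh et al.~\cite{Ghosh} identified losses whose minimizers tolerate certain kinds of noise, and Wang et al.~\cite{Wang} combined the cross entropy (CE) with a reverse CE term. Liu et al.~\cite{LLWY} treated the $\ell_p$, CE and reverse CE losses together through a Lipschitz condition on the logits. We keep that framework. As in their theorem, a classifier trained on noisy labels is evaluated by the noisy risk.

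\subsection{Error estimation}

Yarotsky~\cite{Yar17} approximated the square function by iterating a sawtooth, and smooth functions by gluing Taylor polynomials. Jiao et al.~\cite{JWY} carried out the gluing under the norm constraint used here. Theirs is the closest earlier proof of the rate $\calB^{-\tau/(d+1)}$, and the simplest one we know. It builds a square, then a clipped product that vanishes on the axes, then a tree of such products, and places a tree at each grid point for each monomial. It requires width of order $\calB^{(2d+\tau)/(2d+2)}$, which is more than \cite{LLWY} assumes. Liu et al.~\cite{LLWY} followed the same plan with the deeper product networks of Feng et al.~\cite{Feng}. More recently, Li and Yang~\cite{LiYang} extended the construction of \cite{JWY} to Sobolev norms. Shi et al.~\cite{Shi} rescaled the sawtooth so as to keep a different norm product bounded.

The ingredients of our construction are known from work without a constraint on the norm product. Hat functions of the standard triangulation were used by Yarotsky~\cite{Yar18}, and were combined with Taylor polynomials by Yarotsky and Zhevnerchuk~\cite{YZ}. Petersen and Voigtlaender~\cite{PV} and Schmidt-Hieber~\cite{SH} expanded all the Taylor polynomials in common monomials. Lu et al.~\cite{Lu} used wide sawtooth layers and stored the Taylor coefficients in separate subnetworks. Our contribution is to combine these ideas in identity \eqref{eq:key}, and to observe that a fixed number of wide sawtooth layers costs only a bounded norm. Keeping only the grid points near the data is an idea of Nakada and Imaizumi~\cite{NI}; see also Nagler and Langer~\cite{NL}.

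For the statistical error, Yu~\cite{Yu} developed the independent block method, and Mohri and Rostamizadeh~\cite{MR} combined it with Rademacher complexity. We use spaced subsamples, as do Kuznetsov and Mohri~\cite{KM}, and apply the telescoping behind Yu's lemma directly to the supremum. For independent data we follow the exponential peeling of Golowich et al.~\cite{GRS}, with a direct proof of the one case of the Ledoux--Talagrand contraction principle~\cite{LT} that it needs. The vector contraction inequality and its proof are due to Maurer~\cite{Maurer}.

\section{Setup of Classification Problem with Noisy Labels}\label{sec:setup}

Let $\calY$ be the probability simplex in $\R^K$. The feature $X\in[0,1]^d$ has law $\nu$, its true label is $Y\in\calY$, and its noisy label is $Y^\eta\in\calY$.

\begin{definition}
Given a loss $\ell$ and observations $(x_i,y_i,y_i^\eta)$, each distributed as $(X,Y,Y^\eta)$, the expected and empirical risks of $f:[0,1]^d\to\calY$ are
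\[
\calL(f)=\E\,\ell(f(X),Y),\qquad \calL_n(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).
\]
The risks $\calL^\eta$ and $\calL^\eta_n$ are defined in the same way from the noisy labels.
\end{definition}

Write $\sigma(t)=\max\{t,0\}$. For a matrix $A$, let $\|A\|$ be the largest $\ell_1$ norm of a row.\footnote{This is the norm of \cite{JWY}, and the norm $\|\cdot\|_{1,\infty}$ in the theorem of \cite{GRS} on which \cite{LLWY} relies. The restatement of that theorem in \cite{LLWY} says ``columns''.}

\begin{definition}
The class $\calF_{d,K}(\calW,\calD,\calB)$ consists of the maps $\phi:\R^d\to\R^K$ of the form
\[
\phi^{(0)}(x)=x,\qquad \phi^{(i+1)}=\sigma(W_i\phi^{(i)}+b_i)\quad(0\le i<\calD),\qquad \phi=W_\calD\phi^{(\calD)}+b_\calD,
\]
with at most $\calW$ neurons in each hidden layer and
\[
\|(W_\calD,b_\calD)\|\prod_{i=0}^{\calD-1}\max\{\|(W_i,b_i)\|,1\}\le\calB.
\]
We say that such a map has \emph{size} $(\calW,\calD,\calB)$. Size $O(\calW,\calD,\calB)$ means that each entry may be multiplied by a constant.
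\end{definition}

Put $\calF=\calF_{d,K}(\calW,\calD,\calB)$ and $f_\phi=\sm\circ\phi$. Let $\hat f_n$ and $\hat f^\eta_n$ be any measurably chosen minimizers of $\calL_n$ and $\calL^\eta_n$ over $\{f_\phi:\phi\in\calF\}$. All risks are assumed finite. The suprema below can be taken over countable dense sets of weights, so they are measurable. The symbols $\rho_j,\rho_{jk}$ denote independent uniform signs, independent of everything else.

\section{The Excess Risk under Noisy Labels}\label{sec:excess}

The true classifier is $f_0=\sm\circ\kappa$, where $\kappa$ is smooth in the following sense.

\begin{definition}
Let $\tau=r+\omega$ with $r\ge0$ an integer and $\omega\in(0,1]$. A map $\kappa:[0,1]^d\to\R^K$ belongs to $\calC_{\tau,d,K,V}$ if each coordinate is $C^r$, its derivatives of order at most $r$ are bounded by $V$, and those of order $r$ are $\omega$-H\"older with constant $V$.
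\end{definition}

\begin{definition}[$\beta$-mixing~\cite{Yu}]\label{def:beta}
The mixing coefficients of a sequence $(z_t)_{t\ge1}$ are
\[
\beta_a=\sup_{t\ge1}\E\sup_A\big|\Prob(A\mid z_1,\dots,z_t)-\Prob(A)\big|,
\]
where $A$ ranges over the events determined by $z_{t+a},z_{t+a+1},\dots$. The sequence is $\beta$-mixing if $\beta_a\to0$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a constant $C=C(d,\tau,V)$ with the following property. Let $\kappa\in\calC_{\tau,d,K,V}$, and suppose that
\begin{equation}\label{eq:lip}
|\ell(\sm(v),y)-\ell(\sm(v'),y)|\le\lambda\|v-v'\|_2\qquad(v,v'\in\R^K,\ y\in\calY).
\end{equation}
Let $(x_i,y_i^\eta)_{i\ge1}$ be strictly stationary with mixing coefficients $\beta_a$, and let $n=a_n\mu_n$ with positive integers $a_n,\mu_n$. If $\calB\ge C$, $\calW\ge CK\calB^{d/(d+1)}$ and $\calD\ge C$, then
\begin{equation}\label{eq:main}
\E\big[\calL^\eta(\hat f^\eta_n)-\calL^\eta(f_0)\big]\le
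4\lambda K\calB\sqrt{\frac{a_n(\calD+2+\log d)}{n}}+2\lambda\sqrt K\,\calB\beta_{a_n}+C\lambda\sqrt K\,\calB^{-\tau/(d+1)}.
\end{equation}
Under the same assumption on $(x_i,y_i)_{i\ge1}$, the same bound holds for $\E[\calL(\hat f_n)-\calL(f_0)]$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem 4.1 of \cite{LLWY} assumes that $\calB$ is large, $\calW\gtrsim\calB^{d/(d+1)}\log\calB$ and $\calD\gtrsim\log\calB$. These conditions imply ours. Up to a constant factor, the bound stated there is
\begin{equation}\label{eq:printed}
\frac{\lambda\sqrt K\,\calB\sqrt{\calD+2+\log d}}{\sqrt{na_n}}+\frac{\lambda\sqrt K\,n\beta_{a_n}}{a_n}+\lambda\sqrt K\,\calB^{-\tau/(d+1)}.
\end{equation}
It differs from \eqref{eq:main} in three places.
\begin{enumerate}
\item \emph{The block length.} The factor $1/\sqrt{na_n}$ is false, even for independent data and with a constant that depends on their law (Example~\ref{ex:iid}). In \cite{LLWY} it comes from symmetrizing dependent observations with independent signs and then estimating each block sum as if it were one term. Our factor $\sqrt{a_n}$ cannot be replaced by $o(\sqrt{a_n})$ (Example~\ref{ex:dependent}).
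\item \emph{The mixing term.} Ours is at least as good, up to the factor $2$, whenever $\calB\le n/a_n$. This includes every case in which the first term of \eqref{eq:main} is below $4\lambda K$. The printed term cannot be kept for all $\calB$ (Example~\ref{ex:dependent}).
\item \emph{The number of classes.} If the hidden constant may depend on $K$, the factors $K$ and $\sqrt K$ say the same thing. If the constants may not depend on $K$, then $\sqrt K$ is false in the first term (Example~\ref{ex:classes}).
\end{enumerate}
In particular, for fixed $K$ and bounded $a_n$, Theorem~\ref{thm:main} gives \eqref{eq:printed} itself whenever $\calB\le n/a_n$ or $\beta_{a_n}=0$.
\end{remark}

The first two terms of \eqref{eq:main} bound the statistical error, and the last bounds the approximation error. If $\beta_{a_n}\le\mu_n^{-1/2}$, then constant depth and $\calB\asymp\mu_n^{(d+1)/(2\tau+2d+2)}$ give the rate $\mu_n^{-\tau/(2\tau+2d+2)}$.

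\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We separate the two errors in Subsection~\ref{sub:analysis} and bound them in Subsections~\ref{sub:stat} and~\ref{sub:approx}. Nothing below depends on how the labels are generated, or on $f_0$ minimizing a risk. One argument therefore proves both assertions, and we omit the superscript $\eta$.

\subsection{Error analysis}\label{sub:analysis}

\begin{lemma}\label{lem:split}
Under \eqref{eq:lip},
\[
\E\big[\calL(\hat f_n)-\calL(f_0)\big]\le\E\sup_{\phi\in\calF}\big[\calL(f_\phi)-\calL_n(f_\phi)\big]+\lambda\inf_{\phi\in\calF}\|\phi-\kappa\|_{L^2(\nu)}.
\]
\end{lemma}

\begin{proof}
For each fixed $\phi\in\calF$,
\[
\E\calL_n(\hat f_n)\le\E\calL_n(f_\phi)=\calL(f_\phi)\le\calL(f_0)+\lambda\|\phi-\kappa\|_{L^2(\nu)}.
\]
Add $\E[\calL(\hat f_n)-\calL_n(\hat f_n)]$ to both sides.
\end{proof}

\subsection{Statistical error}\label{sub:stat}

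\begin{theorem}\label{thm:stat}
Assume \eqref{eq:lip}. Let $z_i=(x_i,y_i)$ be strictly stationary, let $n=a\mu$, and put $\Lambda=\calD+2+\log d$. Then
\[
\E\sup_{\phi\in\calF}\big[\calL(f_\phi)-\calL_n(f_\phi)\big]\le4\lambda K\calB\sqrt{\Lambda/\mu}+2\lambda\sqrt K\,\calB\beta_a.
\]
\end{theorem}

\begin{proof}
Let $H_0$ consist of the $d$ coordinate functions on $[0,1]^d$ and the constant $1$. Recursively, let $G_i$ be the convex hull of $H_i\cup(-H_i)$, and let $H_{i+1}=\{\sigma\circ g:g\in G_i\}$. Every $H_i$ contains $1$, which accounts for the biases. By Lemma~\ref{lem:calculus}(1), each coordinate of $\phi/\calB$ lies in $G_\calD$ when $\phi\in\calF$. In particular it is bounded by $1$, so
\[
g_\phi(x,y)=\ell(f_\phi(x),y)-\ell(\sm(0),y)\quad\text{satisfies}\quad|g_\phi|\le M:=\lambda\sqrt K\,\calB.
\]

\emph{Removing the dependence.} Let $P$ be the law of $z_1$, and put
\[
\Delta(u_1,\dots,u_\mu)=\sup_{\phi\in\calF}\Big[\int g_\phi\,dP-\frac1\mu\sum_{j=1}^\mu g_\phi(u_j)\Big].
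\]
Replacing the loss by $g_\phi$ changes $\calL-\calL_n$ by a mean-zero term that does not depend on $\phi$. Split the sample by the residue of the index modulo $a$. The $a$ subsamples have the same law, and the supremum of an average is at most the average of the suprema. It therefore suffices to bound $\E\Delta(z_a,z_{2a},\dots,z_{\mu a})$.

Let $z'_j=(x'_j,y'_j)$ be i.i.d.\ with law $P$, independent of the sample, and set
\[
\Delta_j=\Delta(z_a,\dots,z_{ja},z'_{j+1},\dots,z'_\mu),\qquad 0\le j\le\mu.
\]
Condition on $z_1,\dots,z_{(j-1)a}$ and $z'_{j+1},\dots,z'_\mu$. Then $\Delta_j$ and $\Delta_{j-1}$ are the values at $z_{ja}$ and $z'_j$ of one function, whose oscillation is at most $2M/\mu$. By Definition~\ref{def:beta}, the total variation distance between the conditional laws of these two points has mean at most $\beta_a$. Hence $\E\Delta_j-\E\Delta_{j-1}\le2M\beta_a/\mu$, and
\begin{equation}\label{eq:decouple}
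\E\Delta_\mu\le\E\Delta_0+2M\beta_a.
\end{equation}

\emph{Removing the loss.} The points in $\Delta_0$ are independent. The usual symmetrization, followed by Lemma~\ref{lem:contract}(1), gives
\begin{equation}\label{eq:loss}
\begin{split}
\E\Delta_0\le\frac2\mu\E\sup_{\phi\in\calF}\sum_j\rho_jg_\phi(z'_j)
&\le\frac{2\sqrt2\lambda}{\mu}\E\sup_{\phi\in\calF}\sum_{j,k}\rho_{jk}\phi_k(x'_j)\\
&\le\frac{2\sqrt2\lambda K\calB}{\mu}\E\sup_{g\in G_\calD}\sum_j\rho_jg(x'_j).
\end{split}
\end{equation}

\emph{Removing the layers.} Fix the points $x'_j$ and $t>0$, and write
\[
\Phi(G)=\E_\rho\sup_{g\in G}\exp\Big(t\sum_j\rho_jg(x'_j)\Big).
\]
Convexity and the symmetry of the signs give $\Phi(G_i)\le2\Phi(H_i)$. Lemma~\ref{lem:contract}(2) gives $\Phi(H_{i+1})\le\Phi(G_i)$. Also $\Phi(H_0)\le(d+1)(\cosh t)^\mu\le2d\,e^{\mu t^2/2}$. Thus $\Phi(G_\calD)\le2^{\calD+2}d\,e^{\mu t^2/2}\le e^{\Lambda+\mu t^2/2}$. By Jensen's inequality with $t=\sqrt{2\Lambda/\mu}$,
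\[
\E_\rho\sup_{g\in G_\calD}\sum_j\rho_jg(x'_j)\le\frac\Lambda t+\frac{\mu t}2=\sqrt{2\mu\Lambda}.
\]
Substitute this in \eqref{eq:loss} and use \eqref{eq:decouple}.
\end{proof}

\subsection{Approximation error}\label{sub:approx}

Sizes of sums, tuples and compositions are computed with Lemma~\ref{lem:calculus}. We first show that a fixed polynomial needs only bounded depth and bounded norm.

\begin{lemma}\label{lem:poly}
Fix $\tau>0$, a compact cube $Q$ and a polynomial $p$ on $Q$. For every integer $N\ge1$ there is a network $p_N$ of size $O(N,1,1)$ with $\sup_Q|p-p_N|=O(N^{-\tau})$. The constants depend only on $\tau$, $Q$ and $p$.
\end{lemma}

\begin{proof}
We start with $q(t)=t(1-t)$ on $[0,1]$. Its piecewise linear interpolant at the points $j/N$, and the sawtooth that takes the values $0,1,0,1,\dots$ at these points, are
\[
I(t)=\Big(1-\frac1N\Big)\sigma(t)-\frac2N\sum_{j=1}^{N-1}\sigma\Big(t-\frac jN\Big),\qquad
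T(t)=N\sigma(t)+2N\sum_{j=1}^{N-1}(-1)^j\sigma\Big(t-\frac jN\Big).
\]
They have sizes $(N,1,6)$ and $(N,1,4N^2)$. On $[j/N,(j+1)/N]$ we have $q(t)-I(t)=N^{-2}q(Nt-j)$, because both sides vanish at the endpoints and have second derivative $-2$. Since $q(u)=q(1-u)$, this says that
\[
q=I+N^{-2}\,q\circ T\quad\text{on }[0,1].
\]
Iterating $L=\lceil\tau/2\rceil$ times shows that $q_N=\sum_{i=0}^{L-1}N^{-2i}\,I\circ T^{\circ i}$ is within $N^{-\tau}$ of $q$. The coefficient $N^{-2i}$ cancels the power of $N$ in the norm of $T^{\circ i}$, so $q_N$ has size $(LN,L,2\cdot4^L)$.

Call a bounded function on $Q$ \emph{good} if it has approximants as in the statement. The good functions form a vector space that contains the affine functions. Let $g$ be good, with approximants $g_N$. To show that $g^2$ is good, we may replace $g$ by $\frac12+\varepsilon g$ for a small fixed $\varepsilon>0$, and so assume that $g$ and all $g_N$ map $Q$ into $[0,1]$. Then $q_N\circ g_N$ has size $O(N,1,1)$, and
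\[
|q\circ g-q_N\circ g_N|\le|g-g_N|+N^{-\tau}.
\]
Hence $g^2=g-q\circ g$ is good. Since $4gh=(g+h)^2-(g-h)^2$, the good functions form an algebra, which contains every polynomial.
\end{proof}

\begin{theorem}\label{thm:approx}
There is $C=C(d,\tau,V)$ such that, if $\calB\ge C$, $\calW\ge CK\calB^{d/(d+1)}$ and $\calD\ge C$, then for every $\kappa\in\calC_{\tau,d,K,V}$ some $\phi\in\calF$ satisfies
\[
\sup_{x\in[0,1]^d}\|\kappa(x)-\phi(x)\|_2\le C\sqrt K\,\calB^{-\tau/(d+1)}.
\]
\end{theorem}

\begin{proof}
Placing $K$ networks side by side does not increase the depth or the norm, so we may take $K=1$. Constants in this proof depend only on $d,\tau,V$. Let
\[
\psi(u)=\sigma\big(1-\max\{0,u_1,\dots,u_d\}-\max\{0,-u_1,\dots,-u_d\}\big).
\]
This is a fixed ReLU network, since $\max\{a,b\}=a+\sigma(b-a)$, and it vanishes when $\|u\|_\infty\ge1$. For $m\in\mathbb Z^d$, the number $\psi(u-m)$ is the length of
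\[
\{t\in[0,1):\lfloor u_i+t\rfloor=m_i\text{ for all }i\}.
\]
These sets partition $[0,1)$. So, for any integer $N\ge1$, the functions $\psi_m(x)=\psi(Nx-m)$ with $m\in\{0,\dots,N\}^d$ are nonnegative and sum to $1$ on $[0,1]^d$. Each has size $O(1,1,N)$.

Write the degree $r$ Taylor polynomial of $\kappa$ at $m/N$ in powers of $x$, as $\sum_{|\alpha|\le r}c_{m,\alpha}x^\alpha$. Since $m/N\in[0,1]^d$, all $|c_{m,\alpha}|$ are bounded by a constant $R\ge1$. By Taylor's theorem this polynomial differs from $\kappa(x)$ by $O(\|x-m/N\|_\infty^\tau)$, which is $O(N^{-\tau})$ wherever $\psi_m(x)\ne0$. Average with the weights $\psi_m(x)$ and exchange the two sums:
\begin{equation}\label{eq:key}
\kappa(x)=\sum_{|\alpha|\le r}x^\alpha c_\alpha(x)+O(N^{-\tau}),\qquad c_\alpha=\sum_mc_{m,\alpha}\psi_m.
\end{equation}
The map $\Gamma(x)=(x,(c_\alpha(x))_{|\alpha|\le r})$ is computed exactly by a network of size $O(N^d,1,N^{d+1})$, and on $[0,1]^d$ its coordinates lie in $[-R,R]$. The main term of \eqref{eq:key} is $p(\Gamma(x))$, where $p(x,w)=\sum_{|\alpha|\le r}x^\alpha w_\alpha$ depends on neither $N$ nor $\kappa$.

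By Lemma~\ref{lem:poly}, the network $\phi=p_N\circ\Gamma$ has size $(C_1N^d,C_1,C_1N^{d+1})$ for an integer constant $C_1$, and is within $O(N^{-\tau})$ of $\kappa$. Take $N=\lfloor(\calB/C_1)^{1/(d+1)}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Theorem~\ref{thm:stat}, with $a=a_n$ and $\mu=n/a_n$, and Theorem~\ref{thm:approx} into Lemma~\ref{lem:split}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:approx} contains \cite[Theorem 5.3]{LLWY}. The norm estimate in the proof given there drops a factor $(2(d+r))^{k+1}$ that comes from product networks of depth $k\asymp\log N$. That factor is a positive power of $N$. It does not arise here, because the depth in Lemma~\ref{lem:poly} is bounded.
\end{remark}

\section{The Curse of Dimensionality}\label{sec:curse}

The exponent $\tau/(d+1)$ is small when $d$ is large. In the proof, however, $d$ enters the exponent only through the number of grid points.

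\begin{assumption}\label{ass:low}
The law $\nu$ is supported on a set $\calA\subset[0,1]^d$, and there are $s\ge1$ and $C_0$ such that $\calA$ can be covered by at most $C_0N^s$ axis-parallel cubes of side $1/N$ for every integer $N\ge1$.
\end{assumption}

A compact $s$-dimensional submanifold, as considered in \cite[Section 6]{LLWY}, satisfies this assumption, since it is a finite union of Lipschitz images of $[0,1]^s$.

\begin{theorem}\label{thm:curse}
Under Assumption~\ref{ass:low}, Theorem~\ref{thm:approx} holds with the supremum taken over $\calA$, and with $d/(d+1)$ and $\tau/(d+1)$ replaced by $s/(s+1)$ and $\tau/(s+1)$. The same replacements can be made in Theorem~\ref{thm:main}. The constant $C$ now also depends on $s$ and $C_0$.
\end{theorem}

\begin{proof}
In \eqref{eq:key}, keep only those $m$ for which $\psi_m$ is not identically zero on $\calA$. Each covering cube accounts for at most $3^d$ of them, so $O(N^s)$ remain. The map $\Gamma$ is unchanged on $\calA$ and now has size $O(N^s,1,N^{s+1})$. Since $s\ge1$, so does $p_N\circ\Gamma$. Choose $N\asymp\calB^{1/(s+1)}$ as before. Lemma~\ref{lem:split} uses the approximation only on the support of $\nu$.
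\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have corrected the excess risk bound of \cite{LLWY} and proved it for a larger range of architectures. The statistical error is handled by replacing one observation, or one summand, at a time. The approximation error reduces to one fixed polynomial applied to an exact network, and the same network adapts to low-dimensional data. We make no claim that the exponent $\tau/(d+1)$, or the resulting rate in $n$, is optimal.

\appendix
\section{Useful Lemmas}\label{app:lemmas}

Both lemmas are known. We prove them so that the argument is complete.

\begin{lemma}[cf.\ Section 2 of \cite{JWY}]\label{lem:calculus}
Let $\phi_j$ have size $(\calW_j,\calD_j,\calB_j)$.
\begin{enumerate}
\item[(1)] The map $\phi_j/\calB_j$ has a representation of the same width and depth in which $\|(W_i,b_i)\|\le1$ for every layer.
\item[(2)] Each entry of a size may be increased. The tuple $(\phi_j)_j$ has size $(\sum\calW_j,\max\calD_j,\max\calB_j)$, and $\sum c_j\phi_j$ has size $(\sum\calW_j,\max\calD_j,\sum|c_j|\calB_j)$.
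\item[(3)] The composition $\phi_2\circ\phi_1$ has size $(\max\{\calW_1,\calW_2\},\calD_1+\calD_2,\calB_2\max\{\calB_1,1\})$.
\item[(4)] An affine map $x\mapsto Ax+b\in\R^k$ has size $(2k,1,2\max\{\|(A,b)\|,1\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $m_i=\max\{\|(W_i,b_i)\|,1\}$, and divide hidden layer $i+1$ by $m_0\cdots m_i$. By the homogeneity of $\sigma$, its parameters become $(W_i/m_i,\ b_i/(m_0\cdots m_i))$, of norm at most $1$. The output layer then has norm at most $\calB_j$. We use these representations in (2) and (3).

(2) Identity layers can be inserted after a hidden layer, because $\sigma\circ\sigma=\sigma$. Placing networks of equal depth side by side leaves the norm of each hidden row unchanged. Now stack or combine the output rows.

(3) Merging the last affine map of $\phi_1$ with the first of $\phi_2$ gives a layer of norm at most $\max\{\calB_1,1\}$.

(4) Use $t=\sigma(t)-\sigma(-t)$.
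\end{proof}

\begin{lemma}[cf.\ \cite{Maurer,LT}]\label{lem:contract}
Let $v_1,\dots,v_\mu$ be bounded functions on a nonempty set $\Theta$, over which all suprema are taken.
\begin{enumerate}
\item[(1)] If the $v_j$ take values in $\R^K$ and each $h_j:\R^K\to\R$ is $\lambda$-Lipschitz for $\|\cdot\|_2$, then
\[
\E\sup\sum_j\rho_jh_j(v_j)\le\sqrt2\lambda\,\E\sup\sum_{j,k}\rho_{jk}v_{jk}.
\]
\item[(2)] If the $v_j$ are real-valued, then
\[
\E\sup\exp\Big(\sum_j\rho_j\sigma(v_j)\Big)\le\E\sup\exp\Big(\sum_j\rho_jv_j\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We replace the summands one at a time, conditioning on the signs in all the others. Fix $j$ and write $v=v_j$. Let $A(\theta)$ be the sum of the other summands, whether already replaced or not.

(1) Put $\rho=(\rho_{jk})_k$. Khintchine's inequality~\cite{Szarek} states that $\|u\|_2\le\sqrt2\,\E|\langle\rho,u\rangle|$ for all $u\in\R^K$. Therefore
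\begin{align*}
2\,\E\sup[A+\rho_jh_j(v)]&=\sup_{\theta,\theta'}\big[A(\theta)+A(\theta')+h_j(v(\theta))-h_j(v(\theta'))\big]\\
&\le\E\sup_{\theta,\theta'}\big[A(\theta)+A(\theta')+\sqrt2\lambda\,|\langle\rho,v(\theta)-v(\theta')\rangle|\big]\\
&=2\,\E\sup\big[A+\sqrt2\lambda\langle\rho,v\rangle\big].
\end{align*}
In the last step the absolute value is dropped by symmetry in $\theta,\theta'$, and $-\rho$ has the same law as $\rho$.

(2) Put $S_\pm=\sup e^{A\pm v}$ and $S=(S_++S_-)/2$. Then $e^A\le e^A\cosh v\le S$. Since $e^{\sigma(v)}=\max\{e^v,1\}$ and $e^{-\sigma(v)}=\min\{e^{-v},1\}$,
\[
\sup e^{A+\sigma(v)}+\sup e^{A-\sigma(v)}\le\max\{S_+,S\}+\min\{S_-,S\}=S_++S_-.\qedhere
\]
\end{proof}

\section{Counterexamples to the Printed Bound}\label{app:examples}

These examples justify Remark~\ref{rem:compare} and are not used in the proof. In each of them $d=1$, $\kappa=0$ and $Y=f_0(X)$, and $f_0$ minimizes both risks. The width may be as large as the hypotheses require. The $\ell_1$ and CE losses satisfy \eqref{eq:lip}, because softmax and its logarithm have bounded derivatives.

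\begin{example}[Independent data with a fixed law]\label{ex:iid}
Take $K=2$, $X=0$ and the $\ell_1$ loss. Let the noisy labels be independent copies of $(\frac12+U,\frac12-U)$, where $U$ has distribution function $F(u)=\frac12+32u^3$ on $[-\frac14,\frac14]$. For $|t|\le\frac14$, the prediction $(\frac12+t,\frac12-t)$ has noisy excess risk
\[
2\big(\E|t-U|-\E|U|\big)=2\int_0^t(2F(u)-1)\,du=32t^4.
\]
For odd $n$ and $\calB\ge\log3$, every empirical risk minimizer has $t=M_n$, the sample median of the $U_i$. Now $F(M_n)$ is the median of $n$ independent uniform variables, so $32\sqrt n\,M_n^3$ converges in law to $N(0,\frac14)$. The expected excess risk is therefore at least $cn^{-2/3}$ for some $c>0$ and all large odd $n$.

Choose $\tau=6$, $a_n=n$, $\calB=\lceil n^{1/4}\rceil$ and $\calD\asymp\log\calB$. All mixing coefficients vanish, so \eqref{eq:printed} is $O(n^{-3/4}\sqrt{\log n})=o(n^{-2/3})$. Thus the printed bound fails.
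\end{example}

\begin{example}[Dependent data]\label{ex:dependent}
Take $K=2$, the CE loss and $y_i=y^\eta_i=(\frac12,\frac12)$. Given $n$, let $\xi_i\in\{0,1\}$ be i.i.d.\ with $\Prob(\xi_i=0)=2^{-1/n}$, and put $x_i=\max\{\xi_i,\dots,\xi_{i+n-1}\}$. This sequence is strictly stationary, with $\beta_n=0$ and $\Prob(x_i=1)=\frac12$. The event $x_1=\dots=x_n=0$ has probability $2^{-(2n-1)/n}\ge\frac14$.

Choose $\phi(x)=(\calB\sigma(x),0)$ on this event and $\phi=0$ otherwise. This attains the least possible empirical risk, $\log2$. For $\calB\ge3$ its expected excess risk, true or noisy, is at least
\[
\tfrac18\log\cosh(\calB/2)\ge\calB/32.
\]
First take $a_n=n$, fix $\calB$ and $\calD$ large, and let $n\to\infty$. Then \eqref{eq:printed} fails, and so does \eqref{eq:main} with $\sqrt{a_n}$ replaced by any $o(\sqrt{a_n})$. Next take $a_n=1$, $\calB=n^2$ and $\calD\asymp\log\calB$. The first and last terms of \eqref{eq:main} are $o(\calB)$, and so is $n\beta_1\le n$. Hence the middle term of \eqref{eq:main} cannot be replaced by that of \eqref{eq:printed} for all $\calB$.
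\end{example}

\begin{example}[Many classes]\label{ex:classes}
We adapt an example of Shalev-Shwartz et al.~\cite{SSSS}. Take $X=0$ and $K=2^{n+1}$. Let $h_1,\dots,h_{2^n}\in\{\pm1\}^K$ be distinct nonconstant rows of the Sylvester--Hadamard matrix. For $J\subset\{1,\dots,2^n\}$, let $\Pi_J$ be the orthogonal projection onto the span of $\{h_j:j\in J\}$. Choose distinct labels $y_J\in\calY$, set $\ell(\sm(v),y_J)=\|\Pi_Jv\|_2$, and set $\ell=0$ in all other cases. This is well defined because $\Pi_J$ annihilates constant vectors, and \eqref{eq:lip} holds with $\lambda=1$.

Let the noisy labels be $y_{J_1},\dots,y_{J_n}$, where the $J_i$ are independent uniform subsets. With probability $1-(1-2^{-n})^{2^n}\ge\frac12$, some $j$ lies in none of them. The constant network $\calB h_j$ then has empirical risk $0$ and risk $\calB\sqrt K/2$. So there is an empirical risk minimizer whose expected excess risk is at least $\calB\sqrt K/4$. Take $a_n=1$, fix $\calB$ and $\calD$ large, and let $n\to\infty$. It follows that the factor $K$ in \eqref{eq:main} cannot be replaced by a constant multiple of $\sqrt K$.
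\end{example}

\end{document}
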